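# Homogenization of the Kimeldorf–Wahba correspondence for *convex* interpolation on random knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one variable, the Maximum *A Posteriori* (MAP) of a piecewise linear Gaussian process, conditioned to be convex and to interpolate data, tends to the convex interpolant of least RKHS norm. We ask what happens in dimension $d\ge 2$ when the knots are uniform random points joined by their Delaunay triangulation. We prove that the constraint homogenizes: convex piecewise linear functions approximate exactly the functions whose Hessian lies in a deterministic cone, which depends only on $d$. In the plane, the limiting constraint is $0\le\lambda_{\max}(D^2h)\le\kappa\,\lambda_{\min}(D^2h)$, with a universal constant $1<\kappa<\infty$. Under a Slater condition, the MAP converges to the optimal interpolant for this stronger constraint. For $d=2,3$, this holds for rough Matérn kernels, and for all Matérn and Gaussian kernels once a slowly vanishing nugget is added.

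**Keywords:** correspondence; convex interpolation; Gaussian process; Maximum A Posteriori; Delaunay triangulation; stochastic homogenization

## 1 Introduction

Let $X\subset\mathbb R^d$ be compact and convex, with nonempty interior $\Omega$. An unknown convex function takes the values $y_1,\dots,y_n$ at distinct points $x^{(1)},\dots,x^{(n)}$ of $\Omega$. As a prior, take a centered Gaussian process $Y$ whose covariance $K$ is continuous and strictly positive definite on $\mathbb R^d$. Let $H$ be its Reproducing Kernel Hilbert Space (RKHS), $C$ the set of functions that are convex on $X$, and $I$ the set of interpolants. When it is feasible, the problem
$$\min_{h\in H\cap C\cap I}\|h\|_H^2\tag{$P$}$$
has a unique solution $h_{opt}$.

Without the constraint $C$, the minimizer is the posterior mean [15]. For $d=1$, Bay, Grammont and Maatouk [5] showed that $h_{opt}$ is a limit of posterior modes, obtained by replacing $Y$ with its piecewise linear interpolant $\pi_NY$. They stress that the limit does not depend on the knots, and they indicate that their results extend to several variables. Later work treats noisy data [4], error bounds [13], and adaptive tensor grids in any dimension [3], where convexity is imposed only along the coordinate axes.

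The proof in [5] uses $\pi_N(C)\subset C$, which fails for true convexity when $d\ge2$. Choné and Le Meur [8] showed that, on a wide class of meshes, some convex functions are not limits of convex piecewise linear ones. On a square grid cut along one diagonal, for instance, every limit has a mixed derivative of fixed sign. Le Meur [17] localizes this obstruction and states it for general meshes. Numerical methods therefore change the discrete constraint or adapt the mesh [1, 7, 18]. To our knowledge, the set of functions that *are* limits has not been determined for any unstructured mesh.

The most neutral nested knots are independent uniform points, whose Delaunay triangulation favors no direction. Our aim is to find the limit of the MAP for these knots. We construct a cone of matrices $\mathcal M$, define the set $C_{hom}$ of functions with Hessian in $\mathcal M$, and show that $(P)$ must be replaced by
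$$\min_{h\in H\cap C_{hom}\cap I}\|h\|_H^2.\tag{$P_{hom}$}$$
The cone contains no nonzero singular matrix. It nevertheless has nonempty interior, although the mesh contains arbitrarily degenerate simplices in every orientation. Smooth functions with Hessian in this interior are approximated almost at the unconstrained rate $N^{-2/d}$.

Homogenization on Poisson points is known for other problems, such as circle packings [14] and Dirichlet energies [6]. Here an inequality must hold across every facet, so even very rare degenerate regions have to be treated exactly. We do this by combining logarithmic cutoffs with the decomposition of a sparse set into islands, an idea of Gács that we use in the form given in [9]. Convex functions with bounded eigenvalue ratio are studied in [16]. In the plane, $\kappa$ is an analogue of the maximal shear stress of granular force networks considered in physics [19].

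Section 2 describes the finite-dimensional model. Section 3 identifies the limit of the constraint and then the limit of the MAP. Section 4 gives examples.

## 2 Convex finite-dimensional Gaussian processes on random knots

### 2.1 The model and its mode

Let $d\ge2$ and let $D\supset X$ be open and bounded. The knots $t_1,t_2,\dots$ are independent, uniform in $D$ and independent of $Y$. Put $\varepsilon=(|D|/N)^{1/d}$. An event holds *with high probability* (w.h.p.) if its probability, with respect to the knots, tends to one.

In the Delaunay triangulation of $t_1,\dots,t_N$, let $X_N$ be the union of the simplices meeting $\Omega$. It contains $X$ w.h.p. Let $H_N$ be the span of the hat functions $\varphi_{N,j}$ on $X_N$, and let $\pi_N$ be nodal interpolation. We write $\|\cdot\|_E$ for the supremum norm on $X$. The finite-dimensional process is
$$Y^N=\sum_j\big(Y(t_j)+\tau_N\zeta_j\big)\varphi_{N,j},$$
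where the $\zeta_j$ are independent standard normal variables and the nugget $\tau_N\ge0$ tends to zero. The choice $\tau_N=0$ is the construction of [5]. With $c_h=(h(t_j))_j$ and $\Gamma_N=(K(t_i,t_j))_{i,j}$, the RKHS norm of $Y^N$ is
$$\|h\|_{H_N}^2=c_h^\top(\Gamma_N+\tau_N^2\mathrm{Id})^{-1}c_h=\min\big\{\|g\|_H^2+|\zeta|^2:\ c_h=c_g+\tau_N\zeta\big\}.\tag{1}$$
By [5, Proposition 1], if the interior of $H_N\cap C$ meets $I$, then the mode of $\{Y^N\mid Y^N\in C\cap I\}$ is well defined and is the unique solution $h_{opt,N}$ of
$$\min_{h\in H_N\cap C\cap I}\|h\|_{H_N}^2.\tag{$P_N$}$$

The *hinge* of a facet $F$ is the union of the two simplices containing it. Let $J_F(f)$ be the jump across $F$ of the normal derivative of the nodal interpolant of $f$. This linear form depends on the $d+2$ vertices of the hinge and vanishes on affine functions. If $n_F$ is a unit normal to $F$, a piecewise linear $v$ satisfies
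$$D^2v=\sum_FJ_F(v)\,n_F\otimes n_F\;\mathcal H^{d-1}|_F.\tag{2}$$
Hence $v$ is convex on an open convex set if and only if $J_F(v)\ge0$ for all facets meeting that set. We call a function *admissible* on such a set if it is convex there and affine on the intersection of the set with each simplex.

Write $q_A(x)=\frac12x\cdot Ax$ and $q=q_{\mathrm{Id}}$. For knots in general position, the empty ball property means that $J_F(q)>0$ for every $F$ [10].

### 2.2 Reduction to Poisson knots

Let $\mathcal P$ be a Poisson process of unit intensity. Let $G(z,r)$ be the event that every open ball of radius $r/4$ centered in $B(z,3r)$ meets $\mathcal P$. Its complement has probability decaying faster than any power of $r$. On $G(z,r)$, every Delaunay simplex meeting $B(z,2r)$ has circumradius at most $r/4$, since otherwise its circumball would contain one of these balls. These simplices are then determined by $\mathcal P\cap B(z,4r)$, and hinges meeting $B(z,r)$ have diameter at most $r$. In particular, for each $\alpha>0$, the hinges of $\varepsilon\mathcal P$ meeting a given bounded set have diameter at most $\varepsilon^{1-\alpha}$ w.h.p.

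Let $X'\subset D$ be a compact neighborhood of $X$ and put $p=|X'|/|D|<1$. The law of $\{t_1,\dots,t_N\}\cap X'$ has a density with respect to that of $\varepsilon\mathcal P\cap X'$. On configurations of $j$ points, it equals
$$\mathbb P\big(\mathrm{Poisson}(N-Np)=N-j\big)\big/\,\mathbb P\big(\mathrm{Poisson}(N)=N\big),$$
which is bounded uniformly in $j$ and $N$ by Stirling's formula. The simplices meeting $X$ are w.h.p. determined by the knots in $X'$. It therefore suffices to prove high probability statements about them for the knots $\varepsilon\mathcal P$, for which we keep the notation $H_N$, $X_N$.

We will use the following consequence of the union bound.

**(S)** Suppose that $\sum_l\limsup_{\varepsilon\to0}\mathbb P(\mathcal G_{l,\varepsilon}^c)<\limsup_{\varepsilon\to0}\mathbb P(\mathcal E_\varepsilon)$. Then there are $\varepsilon_k\to0$ and deterministic configurations of knots, the $k$-th of which lies in $\mathcal E_{\varepsilon_k}\cap\mathcal G_{1,\varepsilon_k}\cap\dots\cap\mathcal G_{k,\varepsilon_k}$.

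### 2.3 Sparse sets of defects

From now on, $c$ denotes constants depending only on $d$, and $|A|$ is the operator norm. Let $\Lambda_r=(r/\sqrt d)\mathbb Z^d$, so that every point is within $r/2$ of $\Lambda_r$. A random set $\mathcal B\subset\Lambda_r$ is *$p$-thin* if each event $\{z\in\mathcal B\}$ has probability at most $p$ and depends only on $\mathcal P\cap B(z,20r)$.

Given $r>0$ and $\gamma\in(0,1]$, define the scales
$$\gamma_k=\frac{\gamma}{(k+1)^2},\qquad\rho_0=40r,\qquad s_k=2\rho_ke^{1/\gamma_k},\qquad\rho_{k+1}=\frac{16s_k}{\gamma_k}.$$
Note that $\sum_{k<m}s_k\le\rho_m/8$. Let $m(t)$ be the largest $m$ with $\rho_m\le t$.

Put $\mathcal B_0=\mathcal B$. A point $z\in\mathcal B_k$ is *isolated* if no $z'\in\mathcal B_k$ satisfies $\rho_k<|z-z'|\le\rho_{k+1}/4$. We obtain $\mathcal B_{k+1}$ by deleting from $\mathcal B_k$ all points within $\rho_k$ of an isolated point. By Lemma 1 below, there is $p(\gamma)>0$, independent of $r$, such that every $p(\gamma)$-thin set satisfies
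$$\sup_z\mathbb P\big(z\in\mathcal B_{m(t)}\big)=O(t^{-j})\quad\text{as }t\to\infty,\ \text{for every }j.\tag{3}$$

Finally, call $z\in\Lambda_r$ *regular* if $G(z,r)$ holds and every hinge meeting $B(z,r)$ satisfies
$$|J_F(f)|\le M\,J_F(q)\max|f|\qquad\text{for all }f,\tag{4}$$
the maximum being over its vertices. We choose $r$, and then $M$, so large that the set of irregular points is $p(1)$-thin.

## 3 The main result

### 3.1 The limit of the convexity constraint

For the triangulation of $\mathcal P$ and a symmetric matrix $A$, put
$$e_R(A)=R^{-2}\inf\Big\{\sup_{B(0,R)}|v-q_A|:\ v\text{ admissible on }B(0,R)\Big\}.$$
The function $e_R$ is subadditive, positively homogeneous and bounded by $|A|$, so it is 1-Lipschitz. Define
$$\mathcal M=\Big\{A:\ \liminf_{R\to\infty}\mathbb E\,e_R(A)=0\Big\}.$$
Let $C_{hom}$ be the set of functions $u$ that are convex on $\Omega$ and satisfy $\int u\,D^2\phi\in\mathcal M$ for all nonnegative $\phi\in\mathcal C_c^\infty(\Omega)$.

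**Theorem 1.** *Let $d\ge2$.*

1. *The set $\mathcal M$ is a closed convex cone of positive semidefinite matrices, invariant under orthogonal conjugation. It has $\mathrm{Id}$ in its interior, and $\kappa:=\sup_{A\in\mathcal M\setminus\{0\}}\lambda_{\max}(A)/\lambda_{\min}(A)$ satisfies $1<\kappa<\infty$. For $d=2$,*
$$\mathcal M=\{A:\ 0\le\lambda_{\max}(A)\le\kappa\lambda_{\min}(A)\}.$$
2. *Let $f\in\mathcal C^3(\mathbb R^d)$ satisfy $D^2f\in\operatorname{int}\mathcal M$ on $X$, and let $\alpha>0$. Then w.h.p. some $v$ in the interior of $H_N\cap C$ satisfies $|v-f|\le\varepsilon^{2-\alpha}$ on $X_N$.*
3. *Let $X_0\subset\Omega$ be compact and let $\delta>0$. Then w.h.p. every $v\in H_N\cap C$ with $\|v\|_E\le1$ is within $\delta$, uniformly on $X_0$, of an element of $C_{hom}$.*

We work with Poisson knots and first prove two propositions. They use Lemmas 2 and 3 of Section 3.3, which remove the defects of a function near a sparse set. That section is independent of the present one.

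**Proposition 1.** *Let $\mathcal A$ be a compact set of symmetric matrices with $\liminf_R\mathbb E\sup_{A\in\mathcal A}e_R(A)=0$. Let $f\in\mathcal C^3(\mathbb R^d)$ satisfy $D^2f\in\mathcal A$ on a neighborhood of $X$, and let $\delta,\alpha>0$. Then w.h.p. there is $v\in H_N$ with $J_F(v)>0$ for all facets meeting $\Omega$, and $|v-f-\delta q|\le\varepsilon^{2-\alpha}$ on $X_N$.*

*Proof.* We may assume $\alpha<1$. After cutting $f$ off away from $X$ and multiplying $f,\mathcal A,\delta$ by a constant, we may also assume that $|D^2f|\le1$ and that $D^3f$ is bounded. Let $\Omega'\supset X$ be bounded, open and convex, with $D^2f\in\mathcal A$ near its closure. We work on the triangulation of $\mathcal P$, with $U=\Omega'/\varepsilon$ and $f_\varepsilon(x)=\varepsilon^{-2}f(\varepsilon x)$.

Let $\mathcal B$ be the set of irregular points, with the scales given by $(r,1)$. Let $\eta\in(0,1)$ be small; it is fixed at the end in terms of $\delta,r,M,d$ only. For large $R$, put $m=m(R/2)$. Call $z\in\Lambda_R$ *sound* if:

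- $G(z,2R)$ holds;
- each $q_A$ with $A\in\mathcal A$ is within $\eta^2R^2$ of an admissible function on $B(z,4R)$;
- $B(z,R)\cap\mathcal B_m=\varnothing$.

By the hypothesis, stationarity and (3), we can fix $R$, independent of $\varepsilon$, so that the set $\mathcal B'$ of unsound points is $p(\eta^2)$-thin.

*Step 1: flattening near unsound points.* Apply Lemma 2 to $f_\varepsilon$ and $\mathcal B'$, with parameters $(R,\eta^2)$, up to the last level whose scale is at most $\varepsilon^{-\alpha/3}$. This is allowed because $|D^3f_\varepsilon|=O(\varepsilon)$. We obtain $g\in\mathcal C^3$ and $\vartheta:\mathbb R^d\to[0,1]$ with
$$|g-f_\varepsilon|\le c\,\varepsilon^{-2\alpha/3},\qquad|D^2g-\vartheta D^2f_\varepsilon|\le c\eta^2,\qquad R|D^3g|\le c\eta^2.$$
By (3), w.h.p. $g$ is affine on $B(z,4R)$ for every unsound $z$ such that this ball meets $U$.

*Step 2: patching.* If $z\in\Lambda_R$ is unsound, or if $B(z,4R)$ misses $U$, put $u_z=g$. Otherwise, Taylor's formula shows that on $B(z,4R)$ the function $g$ is within $c\eta^2R^2$ of an affine function plus $\vartheta(z)q_A$, where $A=D^2f_\varepsilon(z)\in\mathcal A$. We then choose $u_z$ admissible on this ball and within $c\eta^2R^2$ of $g$.

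In all cases $u_z$ is admissible on $B(z,4R)\cap U$, and $w_z=u_z-g$ satisfies
$$|w_z|\le c\eta^2R^2,\qquad|\nabla w_z|\le c\eta R\qquad\text{a.e. on }B(z,3R).\tag{5}$$
For the second bound, note that $w_z+cq$ is convex. Hence $\nabla w_z(x)\cdot h\le w_z(x+h)-w_z(x)+c|h|^2$, and we take $|h|=\eta R$.

Let $(\chi_z)$ be a smooth nonnegative partition of unity, with $\chi_z$ supported in $B(z,3R/4)$ and $|D^j\chi_z|\le cR^{-j}$ for $j\le2$. Put $v=\sum_z\chi_zu_z$. For $x\in B(p,R)$, put
$$v_p(x)=\sum_z\chi_z(p)u_z(x)+\sum_zw_z(p)\nabla\chi_z(p)\cdot(x-p).$$
Then $v_p$ is admissible on $B(p,R)\cap U$ and $v_p(p)=v(p)$. Moreover,
$$\nabla(v-v_p)(x)=\sum_z\big(\chi_z(x)-\chi_z(p)\big)\nabla w_z(x)+\sum_z\big[(w_z\nabla\chi_z)(x)-(w_z\nabla\chi_z)(p)\big].$$
By (5), this has norm at most $c\eta|x-p|$. Thus $v$ is $(c\eta,2\rho_m)$-tame in the sense of Lemma 3.

Suppose that $y\in\mathcal B_m$ and that $B(y,r)$ meets $U$. Every $z$ for which $\chi_z$ does not vanish on $B(y,r)$ is unsound. So $v=g$ is affine on $B(y,r)$.

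*Step 3: repairing degenerate hinges.* Lemma 3 gives a $(c\eta,\rho_m)$-tame function $\tilde v$ with $|\tilde v-v|\le cR^2$. By that lemma and the last observation, $\tilde v$ is admissible on $B(y,r)\cap U$ for every $y\in\mathcal B$.

Consider a hinge contained in $U$. If it meets $B(y,r)$ for a regular $y$, let $p$ be one of its vertices. Then $|\tilde v-\tilde v_p|\le c\eta r^2$ on the hinge and $J_F(\tilde v_p)\ge0$, so (4) gives
$$J_F(\tilde v)\ge-cM\eta r^2J_F(q).$$
Otherwise the hinge is covered by balls $B(y,r)$ with $y\in\mathcal B$. Then $\tilde v$ is affine on both simplices and locally convex along $F$, so $J_F(\tilde v)\ge0$.

Choose $\eta$ with $cM\eta r^2<\delta$. The interpolant of $\tilde v+\delta q$ then has a positive jump on every hinge in $U$. W.h.p. the hinges meeting $X/\varepsilon$ lie in $U$ and have diameter at most $\varepsilon^{-\alpha/3}$. On them, the interpolant differs from $f_\varepsilon+\delta q$ by $O(\varepsilon^{-2\alpha/3})$. Scaling back ends the proof. ∎

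**Proposition 2.** *There are $\kappa'<\infty$ and events $\mathcal G_\varepsilon$ of high probability with the following property. Take $\varepsilon_k\to0$, configurations in $\mathcal G_{\varepsilon_k}$, and corresponding functions $v_k$, admissible on $\Omega$, that converge locally uniformly to $u$. Then $\Delta u\le\kappa'\partial_{\xi\xi}u$ as measures, for every unit vector $\xi$.*

*Proof.* For a unit vector $\xi_0$, let $\mathcal B(\xi_0)$ be the set of $z\in\Lambda_{r'}$ such that $G(z,r')$ fails or some facet meeting $B(z,r')$ has $|n_F\cdot\xi_0|<2\sigma$. Almost surely no facet is parallel to $\xi_0$. Hence this set is $p(1)$-thin for $r'$ large and $\sigma$ small. By isotropy, these constants do not depend on $\xi_0$.

Let $\xi_0$ range over a finite $\sigma$-net of the sphere, and put $m=m(\varepsilon^{-1/2})$. Let $\mathcal G_\varepsilon$ be the event that no set $\mathcal B_m(\xi_0)$ comes within $r'$ of $X/\varepsilon$. It has high probability by (3).

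Given $\xi$, take $\xi_0$ in the net with $|\xi-\xi_0|\le\sigma$. Apply Lemma 2 to $q$ and $\mathcal B(\xi_0)$ to obtain $\tilde q$, and put $\psi(x)=\varepsilon\nabla\tilde q(x/\varepsilon)$. Then $|\psi(x)-x|\le c\sqrt\varepsilon$ and $|D\psi|\le c$. Inside $\Omega$, $D\psi$ vanishes on every facet with $|n_F\cdot\xi|<\sigma$.

For $i\ne j$, consider the field
$$b=(\partial_j\psi_j)\,\mathbf e_i-(\partial_i\psi_j)\,\mathbf e_j.$$
It is bounded by $c$, divergence-free, and tends weakly-$*$ to $\mathbf e_i$. For a test function $\phi\ge0$, integration by parts and (2) give
$$-\int\partial_iv_k\;b\cdot\nabla\phi=\sum_FJ_F(v_k)\int_F\phi\,(b\cdot n_F)(\mathbf e_i\cdot n_F)\le c\sigma^{-2}\langle\partial_{\xi\xi}v_k,\phi\rangle.$$
By convexity, $\nabla v_k\to\nabla u$ in $L^1_{loc}$. In the limit we get $\partial_{ii}u\le c\sigma^{-2}\partial_{\xi\xi}u$, and we sum over $i$. ∎

*Proof of Theorem 1.* **The cone.** Let $A\in\mathcal M$. Apply Proposition 1 with $\mathcal A=\{A\}$, $f=q_A$, $X$ the closed unit ball and $\varepsilon=1/R$. Since $\delta$ is arbitrary, $\mathbb Ee_R(A)\to0$ as $R\to\infty$, and not only along a subsequence. The properties of $e_R$ now show that $\mathcal M$ is a closed convex cone. They also show, by a finite net, that all its compact subsets satisfy the hypothesis of Proposition 1. Applying that proposition to $f-\delta q$, with $\delta$ small, proves part 2.

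Orthogonal invariance follows from isotropy. Limits of convex functions are convex, so each $A\in\mathcal M$ is positive semidefinite. By (S), Proposition 2 applies to $u=q_A$ and gives $\operatorname{tr}A\le\kappa'\lambda_{\min}(A)$. Hence $\kappa<\infty$.

Now let $|A|\le1$. Apply Lemma 2 to $q_A$ and the irregular points, at level $m(\sqrt R)$. The resulting $g$ satisfies $|D^2g|\le c$ and $|g-q_A|\le cR$. By (3), w.h.p. each hinge meeting $B(0,R)$ either meets a ball $B(y,r)$ with $y$ regular, or is covered by balls on which $g$ is affine. In the first case, $J_F(g)\ge-cMr^2J_F(q)$ by (4). In the second, $J_F(g)=0$.

So, with $L=cMr^2$, the interpolant of $g+Lq$ is w.h.p. admissible on $B(0,R)$ and within $O(R)$ of $q_{A+L\mathrm{Id}}$. Thus $A+L\,\mathrm{Id}\in\mathcal M$ whenever $|A|\le1$, and $\mathrm{Id}$ is an interior point. In particular $\kappa>1$. For $d=2$, the section $\mathcal M\cap\{\operatorname{tr}=2\}$ is compact, convex and invariant under rotations about $\mathrm{Id}$. It is therefore a disc, which completes part 1.

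**Part 3.** Suppose that it fails on events $\mathcal E_\varepsilon$ with $p_0=\limsup\mathbb P(\mathcal E_\varepsilon)>0$. For each $A\notin\mathcal M$ there is $\eta_A>0$ such that
$$\mathbb P\big(e_R(A)\ge\eta_A\text{ and }G(0,R)\big)\ge2\eta_A\qquad\text{for all large }R.\tag{6}$$
Choose countably many $A_l\notin\mathcal M$ such that, with $\eta_l=\eta_{A_l}$, the open balls of centers $A_l$ and radii $\eta_l'=\eta_l/(128d)$ cover the complement of $\mathcal M$.

Call a cube of center $z$ and side $a$ *$l$-blocked* if the event in (6) holds for $\mathcal P-z/\varepsilon$, with $A=A_l$ and $R=a/(8\varepsilon)$. This depends only on the knots inside the cube. On such a cube, every admissible function is at uniform distance at least $\eta_la^2/64$ from each function $q_{A_l}+\text{affine}$.

For each $l$ and each closed dyadic cube $Q\subset\Omega$, cut $Q$ into $j^d$ equal subcubes. By independence and Chebyshev's inequality, for small $\varepsilon$ the proportion of $l$-blocked subcubes is at least $\eta_l$, except with probability at most $\eta_l^{-2}j^{-d}$. Choose $j=j(l,Q)$ so that these bounds sum to less than $p_0$.

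Apply (S) to these events and to $\mathcal G_\varepsilon$. We obtain configurations and admissible functions $v_k$, bounded by one, none of which is within $\delta$ of $C_{hom}$ on $X_0$. A subsequence converges locally uniformly to a convex function $u$. We reach a contradiction by proving that $u\in C_{hom}$.

By Proposition 2, the density of $D^2u$ with respect to $\Delta u$ is positive definite $\Delta u$-almost everywhere. Alberti's theorem [2] states that the singular part of the derivative of a $BV$ map has a density of rank one. Applied to $\nabla u$, with $d\ge2$, it shows that $D^2u$ is absolutely continuous. By Alexandrov's theorem [11, §6.4], $u$ has almost everywhere a second order expansion whose Hessian is the density of $D^2u$.

Let $S_{l,t}$ be the set of differentiability points $x$ such that
$$|u(y)-u(x)-\nabla u(x)\cdot(y-x)-q_{A_l}(y-x)|\le\eta_l'|y-x|^2\qquad\text{for all }y\in\Omega\text{ with }|y-x|\le t.$$
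Almost every $x$ with $D^2u(x)\notin\mathcal M$ belongs to some $S_{l,t}$ with $t>0$ rational.

Let $\operatorname{diam}Q\le t$. On a subcube of side $a$ that meets $S_{l,t}$, the function $u$ is within $\eta_la^2/128$ of $q_{A_l}+\text{affine}$. For large $k$, this subcube is therefore not $l$-blocked. Hence $|S_{l,t}\cap Q|\le(1-\eta_l)|Q|$ for all small dyadic $Q\subset\Omega$. By Lebesgue's density theorem, $|S_{l,t}|=0$. Thus $D^2u\in\mathcal M$ almost everywhere, and $u\in C_{hom}$. ∎

### 3.2 Asymptotic analysis of the MAP

We say that $H$ is *Sobolev of order $s$* if $H=W^{s,2}(\mathbb R^d)$ with equivalent norms and $s>d/2$. A Matérn kernel of smoothness $\nu$ has this property with $s=\nu+d/2$. For a Gaussian kernel, $H\subset\mathcal C^3(\mathbb R^d)$.

**Theorem 2 (Homogenized correspondence).** *Let $d\in\{2,3\}$. Assume that*

**(H)** *some $f_0\in H\cap I\cap\mathcal C^3(\mathbb R^d)$ satisfies $D^2f_0\in\operatorname{int}\mathcal M$ on $X$,*

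*and that one of the following holds:*

**(A1)** *$H$ is Sobolev of order $s<2$, in which case $\tau_N=0$ is allowed;*

**(A2)** *$H$ is Sobolev of any order or $H\subset\mathcal C^3(\mathbb R^d)$, and $\tau_N\ge N^{-\beta}$ for some $\beta<2/d-1/2$.*

*Then $(P_{hom})$ has a unique solution $h_{hom}$. W.h.p. the MAP is well defined and equals $h_{opt,N}$. Moreover, in probability,*
$$\|h_{opt,N}-h_{hom}\|_E\to0\qquad\text{and}\qquad\|h_{opt,N}\|_{H_N}\to\|h_{hom}\|_H.$$

*Proof.* The set $H\cap C_{hom}\cap I$ is nonempty, closed and convex, so $h_{hom}$ exists and is unique. Let $\mathcal S$ be the set of $f\in H\cap\mathcal C^3$ with $D^2f\in\operatorname{int}\mathcal M$ on $X$. Fix $\omega_i\in H\cap\mathcal C^3$ with $\omega_i(x^{(j)})=\delta_{ij}$.

*Step 1: $h_{hom}$ lies in the closure of $\mathcal S\cap I$.* There are $h_k\in H\cap\mathcal C^3$ with $h_k\to h_{hom}$ in $H$ and $D^2h_k\in\mathcal M$ on $X$. If $H\subset\mathcal C^3$, take $h_k=h_{hom}$. In the Sobolev case, dilate $h_{hom}$ slightly about a point of $\Omega$ and then mollify. For fixed $t\in(0,1)$, the function
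$$(1-t)\Big(h_k+\sum_i\big(y_i-h_k(x^{(i)})\big)\omega_i\Big)+tf_0$$
belongs to $\mathcal S\cap I$ for large $k$. Let $k\to\infty$ and then $t\to0$.

*Step 2: upper bound.* Let $f\in\mathcal S\cap I$, and take $\delta>0$ so small that the $2n$ functions $f\pm\delta\omega_i$ lie in $\mathcal S$. Approximate each of them by part 2 of Theorem 1. For large $N$, the vector $(y_i)$ lies in the convex hull of the data vectors of the approximants.

So w.h.p. some convex combination $v$ of the approximants lies in $I$ and in the interior of $H_N\cap C$. In particular the MAP is well defined. The same combination $g$ of the functions $f\pm\delta\omega_i$ satisfies $\|g\|_H\le\|f\|_H+O(\delta)$, and $|v-g|\le\varepsilon^{2-\alpha}$ on $X_N$.

We claim that $\|v-\pi_Ng\|_{H_N}\to0$ in probability if $\alpha$ is small. Under (A2), formula (1) bounds this norm by $\tau_N^{-1}\sqrt N\,\varepsilon^{2-\alpha}$, which tends to zero.

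Under (A1), put $r_j=\min(\varepsilon,\frac12\min_{i\ne j}|t_i-t_j|)$. Let $\phi$ be smooth and supported in the unit ball, with $\phi(0)=1$. Summing over the vertices of $X_N$, set
$$w=\sum_j(v-g)(t_j)\,\phi\big((\cdot-t_j)/r_j\big).$$
The terms have disjoint supports. The probability that some $r_j$ is less than $\varepsilon^3$ is $O(N^2\varepsilon^{3d})=o(1)$. Also,
$$\mathbb E\sum_jr_j^{d-4}\mathbf 1_{r_j\ge\varepsilon^3}=O\Big(N\varepsilon^{d-4}+N^2\int_{\varepsilon^3}^{2\varepsilon}t^{2d-5}\,dt\Big)=O\big(\varepsilon^{-4}\log(1/\varepsilon)\big).$$
By Markov's inequality, w.h.p. $\|w\|_{W^{2,2}}=O(\varepsilon^{-2\alpha})$, while $\|w\|_{L^2}=O(\varepsilon^{2-\alpha})$. Interpolating between these norms and using (1), we get
$$\|v-\pi_Ng\|_{H_N}\le\|w\|_H=O(\varepsilon^{2-s-2\alpha}),$$
which proves the claim.

Since $\|\pi_Ng\|_{H_N}\le\|g\|_H$, Step 1 now gives, for every $\delta'>0$,
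$$\|h_{opt,N}\|_{H_N}\le\|h_{hom}\|_H+\delta'\qquad\text{w.h.p.}\tag{7}$$

*Step 3: convergence.* Suppose that one of the two limits fails. By (S), there is a sequence of configurations along which the error stays bounded away from zero and the mesh size tends to zero. We may also require that (7) and part 3 of Theorem 1 hold along it, with $\delta',\delta\to0$ and $X_0\uparrow\Omega$.

Let $(g_N,\zeta_N)$ attain the minimum in (1) for $h_{opt,N}$. A subsequence of $(g_N)$ converges weakly in $H$ to some $g$. The convergence is also locally uniform, because $K$ is continuous. Since $\tau_N|\zeta_N|\to0$, we get $\|h_{opt,N}-g\|_E\to0$. Hence $g\in I$. Also $g\in C_{hom}$, because $C_{hom}$ is a cone that is closed under locally uniform convergence. Finally,
$$\|g\|_H\le\liminf\|h_{opt,N}\|_{H_N}\le\limsup\|h_{opt,N}\|_{H_N}\le\|h_{hom}\|_H.$$
Thus $g=h_{hom}$ and the norms converge, which is a contradiction. ∎

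**Comments.** Assumption (H) plays the role of the interior point condition (H1) of [5]. Under the hypotheses of Theorem 2, the MAP tends to $h_{opt}$ if and only if $h_{opt}\in C_{hom}$. Theorem 1 involves no kernel. For every prior and every $d\ge2$, it therefore restricts any uniformly bounded sequence of posterior modes, means or samples.

### 3.3 Technical lemmas

We use the notation of Section 2.3. Let $Z_k$ be a maximal set of isolated points of $\mathcal B_k$ with mutual distances greater than $\rho_k$. Maximality and isolation give two properties.

- **(Z1)** Each point of $\mathcal B_k\setminus\mathcal B_{k+1}$ is within $2\rho_k$, and hence within $\rho_k$, of a point of $Z_k$.
- **(Z2)** Each $z\in Z_k$ is at distance greater than $\rho_{k+1}/4=4s_k/\gamma_k$ from $\mathcal B_{k+1}$ and from the other points of $Z_k$.

**Lemma 1.** *There is $p(\gamma)>0$, depending only on $\gamma$ and $d$, such that (3) holds for every $p(\gamma)$-thin set.*

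*Proof.* By induction, the event $\{z\in\mathcal B_k\}$ depends only on $\mathcal P\cap B(z,\rho_k/2)$. Let $p_k$ be the supremum over $z$ of its probability. A point of $\mathcal B_{k+1}$ belongs to $\mathcal B_k$ and is not isolated. Independence therefore gives $p_{k+1}\le a_kp_k^2$, with $a_k=(c\rho_{k+1}/r)^d$.

Since $\log a_k\le c(k+1)^3/\gamma$, we have
$$2^{-k}\log p_k\le\log p_0+\sum_j2^{-j-1}\log a_j\le-1$$
when $p_0$ is small enough. Moreover $t<\rho_{m(t)+1}\le r\exp\big(c(m(t)+1)^3/\gamma\big)$. These two bounds give (3). ∎

Fix a smooth nondecreasing function $\Theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\theta_k(x)=\Theta\big(\gamma_k\log(|x|/2\rho_k)\big)$. This function vanishes on $B(0,2\rho_k)$, equals one outside $B(0,s_k)$, and satisfies
$$|x|^j\,|D^j\theta_k(x)|\le c\gamma_k,\qquad j=1,2,3.\tag{8}$$

**Lemma 2.** *Let $\mathcal B\subset\Lambda_r$ and $m\ge0$. Let $f\in\mathcal C^3(\mathbb R^d)$ satisfy $|D^2f|\le1$ and $r|D^3f|\le\gamma$. Then there are $\tilde f\in\mathcal C^3(\mathbb R^d)$ and $\vartheta:\mathbb R^d\to[0,1]$ such that $\tilde f$ is affine on $B(y,4r)$ for each $y\in\mathcal B\setminus\mathcal B_m$, and*
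$$|\tilde f-f|\le c\rho_m^2,\qquad|\nabla\tilde f-\nabla f|\le c\rho_m,\qquad|D^2\tilde f-\vartheta D^2f|\le c\gamma,\qquad r|D^3\tilde f|\le c\gamma.$$

*Proof.* We modify $f$ successively for $k=m-1,\dots,0$. Let $g$ be the current function and put $a=\sup|D^2g|$. In each of the disjoint balls $B(z,s_k)$, $z\in Z_k$, replace $g$ by $\ell+\theta\,(g-\ell)$. Here $\ell$ is the tangent affine function of $g$ at $z$, and $\theta=\theta_k(\cdot-z)$.

The value changes by at most $cas_k^2$ and the gradient by at most $cas_k$. By (8), the new Hessian is within $ca\gamma_k$ of $\theta D^2g$, and the new third derivative is within $ca\gamma_k/\rho_k$ of $\theta D^3g$. Thus $a$ never exceeds $\prod_k(1+c\gamma_k)\le c$, and the four estimates follow by summation.

By (Z1), step $k$ makes the function affine on $B(y,4r)$ for $y\in\mathcal B_k\setminus\mathcal B_{k+1}$. By (Z2), later steps do not touch these balls. ∎

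Fix a triangulation and an open convex set $U$. A locally Lipschitz function $v$ on $\mathbb R^d$ is *$(\eta,t)$-tame* if, for each $p\in\mathbb R^d$, there is a locally Lipschitz function $v_p$ on $B(p,t)$, admissible on $B(p,t)\cap U$, such that
$$v_p(p)=v(p),\qquad|\nabla v(x)-\nabla v_p(x)|\le\eta|x-p|\quad\text{for a.e. }x\in B(p,t).$$

**Lemma 3.** *Let $\mathcal B\subset\Lambda_r$ and let $v$ be $(\eta,2\rho_m)$-tame. There is a $(c\eta,\rho_m)$-tame function $\tilde v$ with $|\tilde v-v|\le c\eta\rho_m^2$. It is admissible on $B(y,r)\cap U$ for $y\in\mathcal B\setminus\mathcal B_m$, and it equals $v$ on $B(y,r)$ for $y\in\mathcal B_m$.*

*Proof.* We again proceed for $k=m-1,\dots,0$. Suppose that the current function $v$ is $(\eta,t)$-tame, with $t\ge\rho_m$. For $z\in Z_k$, put $w_z=v-v_z$. On $B(z,t)$ we have $|\nabla w_z|\le\eta|x-z|$ and $|w_z|\le\eta|x-z|^2$. Define
$$v'=v-\sum_{z\in Z_k}\big(1-\theta_k(\cdot-z)\big)w_z.$$
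We claim that $v'$ is $((1+c\gamma_k)\eta,\,t-s_k)$-tame.

Fix $p$. The terms with $|z-p|\ge2s_k/\gamma_k$ have disjoint supports, on which $|x-p|\ge s_k/\gamma_k$. Their gradients are at most $c\eta s_k\le c\gamma_k\eta|x-p|$. If there is no other term, take $v'_p=v_p$.

Otherwise, by (Z2), exactly one center $z$ remains. Write $w=w_z$ and $\theta=\theta_k(\cdot-z)$, and put
$$v'_p(x)=\theta(p)v_p(x)+(1-\theta(p))v_z(x)+w(p)\nabla\theta(p)\cdot(x-p).$$
This is to be read as $v_p$ when $|p-z|\ge s_k$. The function $v'_p$ is admissible on $B(p,t-s_k)\cap U$, and $v'_p(p)=v'(p)$. Apart from the terms already estimated, $\nabla(v'-v_p')(x)$ equals
$$\theta(p)\nabla(v-v_p)(x)+\big(\theta(x)-\theta(p)\big)\nabla w(x)+\big[(w\nabla\theta)(x)-(w\nabla\theta)(p)\big].$$
The first term is at most $\theta(p)\eta|x-p|$. The third is at most $c\gamma_k\eta|x-p|$ by (8).

For the second, since $\theta$ is radial about $z$, (8) gives
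$$|\theta(x)-\theta(p)|\,\min(|x-z|,|p-z|)\le c\gamma_k|x-p|.$$
If $|x-z|>|p-z|$, we also have $0\le\theta(x)-\theta(p)\le1-\theta(p)$ and $|x-z|\le|p-z|+|x-p|$. In all cases, therefore,
$$|\theta(x)-\theta(p)|\,|x-z|\le\big(1-\theta(p)+c\gamma_k\big)|x-p|.$$
Adding the three bounds proves the claim.

Over all steps, $\eta$ is multiplied by at most $c$ and the radius decreases by at most $\rho_m/8$. The function changes by at most $c\eta\sum_ks_k^2$. After step $k$, it equals $v_z$ on $B(z,2\rho_k)$. The remaining assertions follow from (Z1) and (Z2). ∎

## 4 Illustration

In this section $d\in\{2,3\}$. In the first two examples, the nugget is chosen as in Theorem 2.

**An inactive constraint can change the limit.** Take $d=2$, the Gaussian kernel
$$K(x,x')=\exp\Big(-\sum_i\frac{(x_i-x_i')^2}{2\ell_i^2}\Big)\qquad\text{with }\ell_2^2>\kappa\ell_1^2,$$
and a single observation, equal to $-1$ at the origin. Let $X$ be a small disc about the origin. The unconstrained mean $-K(\cdot,0)$ is strictly convex on $X$, so it equals $h_{opt}$. Its Hessian at the origin is $\operatorname{diag}(\ell_1^{-2},\ell_2^{-2})\notin\mathcal M$.

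The space $H$ contains all polynomial multiples of $K(\cdot,0)$, and one of them has value $-1$ and Hessian $\mathrm{Id}$ at the origin. So (H) holds if $X$ is small enough, and the MAP converges to $h_{hom}\ne h_{opt}$.

**The units of the inputs matter.** Let $H$ be Sobolev. An example is the exponential kernel in the plane, for which no nugget is needed. Take three collinear sites with strictly convex data. For a positive diagonal matrix $T$, consider the kernel $K(T\cdot,T\cdot)$, the domain $T^{-1}X$ and the sites $T^{-1}x^{(i)}$. The solution of $(P)$ becomes $h_{opt}\circ T$. The data always lie on a function $aq+\text{affine}$ with $a>0$, so (H) holds.

Suppose that $h_{opt}\circ T$ satisfied the homogenized constraint for all $T$. Then $T_{ii}^2\,\partial_{ii}h_{opt}\le\kappa T_{jj}^2\,\partial_{jj}h_{opt}$ for all $T$ and $i\ne j$. This forces $h_{opt}$ to be affine on $X$, which the data exclude. So in suitable units the MAP converges to a function other than the optimal convex interpolant.

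**Strictly convex data can be infeasible.** Let $y_i=q_A(x^{(i)})$, where $A$ is positive definite and $A\notin\mathcal M$. Take concentric closed balls $X_0\subsetneq X_1\subset\Omega$. On $X_0$, the function $q_A$ is at positive distance from the class $C_{hom}$ associated with $X_1$.

If the sites are dense enough in $X$, every convex interpolant is as close to $q_A$ on $X_1$ as we wish. Part 3 of Theorem 1, applied on $X_1$, then shows that $H_N\cap C\cap I=\varnothing$ w.h.p.

Our last result shows that the exponent $2$ in (A1) cannot be increased.

**Proposition 3.** *Let $\tau_N=0$, and let $H$ be Sobolev of order $s>2$ or contained in $\mathcal C^3(\mathbb R^d)$. Suppose that no function $aq+\text{affine}$ interpolates the data. Then the value of $(P_N)$, taken to be $+\infty$ when the problem is infeasible, tends to infinity in probability.*

*Proof.* Let $A$ be symmetric and not a multiple of $\mathrm{Id}$. Then $q_A$ agrees with no affine function on the unit sphere. So there are $d+2$ points of the sphere, any $d+1$ of them affinely independent, whose affine dependence $L$, viewed as a linear form, satisfies $L(q_A)<0=L(q)$. Moving one point slightly along its radius, we arrange that $L(q_A)<0<L(q)$.

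The Delaunay triangulation of these points has a hinge, and its form $J_F$ is a positive multiple of $L$. Its circumballs are close to the unit ball. All this persists under small perturbations, and when points outside $[-2,2]^d$ are added.

Hence disjoint cubes of side $4\varepsilon$ in $\Omega$ contain such a hinge of $\varepsilon\mathcal P$ independently, each with a fixed positive probability. If $\pi_Ng$ is convex, then $J_F(g-q_A)\ge-J_F(q_A)$ on each of these hinges. Since $d\le3$, the Sobolev and Poincaré inequalities then bound the mean of $|D^2g-A|^2$ over the cube from below, by a positive constant depending only on $A$. By the law of large numbers, there is $\eta_A>0$ such that, for each dyadic $Q\subset\Omega$, w.h.p.
$$\frac1{|Q|}\int_Q|D^2g-A|^2\ge\eta_A^2\qquad\text{for all }g\in H\text{ with }\pi_Ng\in C.\tag{9}$$
Countably many open balls $B(A_l,\eta_{A_l})$ cover the symmetric matrices that are not multiples of $\mathrm{Id}$.

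If the proposition failed, (S) and (1) would give a bounded sequence $(g_N)$ in $H$ with $\pi_Ng_N\in C\cap I$, on meshes of vanishing size, satisfying (9) eventually for each pair $(A_l,Q)$. The restriction map $H\to W^{2,2}(\Omega)$ is compact. So a subsequential limit $g\in I$ satisfies (9) for all these pairs. By Lebesgue differentiation, $D^2g=a(x)\,\mathrm{Id}$ almost everywhere. For $i\ne j$ we have $\partial_ia=\partial_j\partial_{ij}g=0$, so $a$ is constant. This contradicts the assumption on the data. ∎

## 5 Conclusion

On random Delaunay knots, discrete convexity tends in every dimension $d\ge2$ to the strictly stronger constraint $D^2h\in\mathcal M$. Under the assumptions of Theorem 2, the correspondence between posterior modes and optimal interpolants holds with this constraint in place of convexity.

We have not computed $\kappa$, and we do not know whether it determines $\mathcal M$ when $d\ge3$. The limit of the MAP also remains open for $d\ge4$, and for Gaussian kernels or Sobolev orders $s\ge2$ when there is no nugget.
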